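# Smoothness Thresholds for Vapnik–Chervonenkis Classes of Positivity Sets

Claude

*Autonomous unpublished manuscript*

> A function $f(x,t)$ on $[-1,1]^m\times[-1,1]^d$ defines a family of sets $\{x\mid f(x,t)>0\}$. It is shown that this is a Vapnik–Chervonenkis (VC) class for a Baire generic $f\in C^k$ if and only if $k\ge k^*$, an explicit integer equal to $m+d+\sqrt{2(m-1)(d-1)}+O(1)$. For stationary Gaussian fields of Matérn type and smoothness $\nu$ there is a second explicit threshold $\nu^*$. The family is almost surely VC if $\nu>\nu^*$, and it fails to be VC with positive probability if $\nu<\nu^*$ and $\nu$ is not an integer. For $d=1$ the two thresholds are $m$ and $m+\frac13$.

*Key words and phrases.* Vapnik–Chervonenkis class, positivity sets, generic functions, Gaussian fields, Kergin interpolation.

## 1. Introduction

A collection $\mathscr C$ of sets *shatters* a finite set $F$ if every subset of $F$ has the form $C\cap F$ with $C\in\mathscr C$. The index $V(\mathscr C)$ is the least $n$ such that no $n$-point set is shattered, or $\infty$ if there is no such $n$. We call $\mathscr C$ a *VC class* if its index is finite. Subject to measurability conditions, such classes obey the uniform law of large numbers [Vapnik and Chervonenkis (1971)] and the uniform central limit theorem [Dudley (1978)] for every underlying law.

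Let $I=[-1,1]$, let $m,d\ge1$, and put $K=I^m\times I^d$. For $f\colon K\to\mathbb R$, let $V(f)$ be the index of the family

$$\{\{x\in I^m\mid f(x,t)>0\}\}_{t\in I^d}.$$

Stengle and Yukich (1989) proved that $V(f)<\infty$ when $f$ is analytic and $d=1$, and asked about $d>1$. The answer is positive, since restricted analytic functions generate an o-minimal structure [van den Dries (1986)] and families definable in such structures are VC [Laskowski (1992)]. The same route is open for quasianalytic Denjoy–Carleman classes [Rolin, Speissegger and Wilkie (2003)]. It is also open for a residual set of $C^\infty$ functions, by a theorem of Grigoriev (2005), which is the earlier result closest to ours.

All of these results use derivatives of every order. Here we ask how many derivatives are really needed. Since even a $C^\infty$ family can have infinite index, the question must be put for typical families.

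To state the answer, set $p=m-1$, $q=d-1$ and $D=m+d$, and define integers $r\ge2$ and $s$ by

$$pq+2=\binom r2+s,\qquad 0\le s<r.$$

Let

$$k^*=m+d+r-3,\qquad \nu^*=\begin{cases}k^*+s/r,& s\ne1,\\ k^*+1/(r+1),& s=1.\end{cases}$$

We show that a generic $C^k$ family is VC exactly when $k\ge k^*$ (Theorem 3). For Gaussian fields of Matérn type the dividing value is $\nu^*$ (Theorem 6), although we do not decide the value $\nu^*$ itself or the integers below it. Some values follow.

| $(m,d)$ | $(m,1)$ | $(2,2)$ | $(3,2)$ | $(4,2)$ | $(3,3)$ | $(10,10)$ |
|---|---|---|---|---|---|---|
| $k^*$ | $m$ | $4$ | $5$ | $6$ | $7$ | $30$ |
| $\nu^*$ | $m+\frac13$ | $4$ | $5+\frac14$ | $6+\frac23$ | $7$ | $30+\frac5{13}$ |

The positive results rest on Theorem 1, which says that unbounded shattering forces certain differential equations to hold at a single point. It also yields a criterion for an individual $C^\infty$ family to be VC (Corollary 2).

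Several devices are borrowed. Alternation of signs along a Ramsey-homogeneous sequence is standard in model theory. Gass and Stecconi (2024) and Ancona and Letendre (2025) use Kergin interpolation to handle colliding points. Le Gal (2010) expresses genericity through the transcendence degree of jets. Flattening a persistent degeneracy and then applying Baire's theorem is a familiar scheme in dynamics [Kaloshin (2000)]. For the related question of finite grids contained in hypersurfaces, see Blagojević, Bukh and Karasev (2013).

## 2. Shattering and differential equations

We need two known tools. First, let $g$ be of class $C^i$ on a convex set containing $x_0,\dots,x_i$. Its *Kergin interpolant* is

$$\sum_{l=0}^i\int_{\Sigma_l}g^{(l)}\Big(x_0+\sum_{h=1}^l\tau_h(x_h-x_0)\Big)[x-x_0,\dots,x-x_{l-1}]\,d\tau,\tag{1}$$

where $\Sigma_l=\{\tau\in\mathbb R^l\mid\tau_h\ge0,\ \sum\tau_h\le1\}$. This is a polynomial of degree at most $i$ that agrees with $g$ at each $x_l$ [Kergin (1980); Micchelli and Milman (1980)]. When the points coincide it is the Taylor polynomial.

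Second, let a field $F$ carry a valuation that is trivial on $\mathbb Q$, with residue field $\bar F$ and value group $\Gamma$. The inequality of Abhyankar (1956) states that

$$\operatorname{trdeg}\bar F+\dim_{\mathbb Q}(\Gamma\otimes\mathbb Q)\le\operatorname{trdeg}F.\tag{2}$$

All transcendence degrees are taken over $\mathbb Q$.

**THEOREM 1.** *Let $k\ge0$. Suppose that $f_n\to f$ in $C^k(K)$ and $V(f_n)\to\infty$; the case $f_n=f$, $V(f)=\infty$ is allowed. Then there are a point $z\in K$ and differential operators with constant real coefficients, $L_0=1,L_1,\dots,L_k$ in $x$ and $M_0=1,M_1,\dots,M_k$ in $t$, with the following properties.*

(a) *$L_iM_jf(z)=0$ whenever $i+j\le k$.*

(b) *$L_i$ has order at most $i$, and the vectors $((L_ix^\alpha)(0))_\alpha$ are orthonormal.*

(c) *For each $i$, the polynomials $g$ with $L_0g(0)=\dots=L_ig(0)=0$ form an ideal $\mathfrak a_i$ of $\mathbb R[x]$.*

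(d) *For each $i$, the coefficients of $L_0,\dots,L_i$ generate a field of transcendence degree at most $ip$.*

*The $M_j$ satisfy the analogues of* (b)–(d), *with $q$ in place of $p$.*

**PROOF.** Let $\mathbf x=(x_0,\dots,x_i)$, $i\le k$, be a tuple of distinct points. The functionals $g\mapsto g(x_l-x_0)$ are linearly independent on polynomials of degree at most $k+1$. Identify a functional with its vector of values on the monomials, and apply the Gram–Schmidt process. Write the last vector obtained as

$$\lambda(\mathbf x)\colon g\mapsto\sum_lc_l(\mathbf x)\,g(x_l-x_0).$$

The earlier vectors are the $\lambda$'s of the initial segments of $\mathbf x$.

Call a finite ordered set *$\varepsilon$-homogeneous* if its diameter is at most $\varepsilon$ and, for each $i\le k$, its increasing $(i+1)$-tuples all have the same signs $\operatorname{sgn}c_l(\mathbf x)$ and have vectors $\lambda(\mathbf x)$ within $\varepsilon$ of one another. By Ramsey's theorem, every sufficiently large ordered subset of a cube has an $\varepsilon$-homogeneous subset of any prescribed size.

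Given $n>k$, choose $N$ so that any $N$ ordered points of $I^d$ contain a $1/n$-homogeneous set of size $n$. After passing to a subsequence, we may assume that the family of $f_n$ shatters a $1/n$-homogeneous set $A_n$ of size $n2^N$. Divide $A_n$ into $n$ consecutive blocks of size $2^N$, and label the points of each block by the subsets of $\{1,\dots,N\}$. For $h\le N$ choose $t_h$ so that, on $A_n$, $f_n(x,t_h)>0$ exactly when $h$ belongs to the label of $x$. The $t_h$ are distinct, so they contain a $1/n$-homogeneous set $B_n$ of size $n$. By taking one point from each block we see that

(∗) for $i,j\le k$, every $(i+1)\times(j+1)$ pattern of the conditions "$>0$" and "$\le0$" is realized by $f_n$ on increasing tuples from $A_n$ and $B_n$.

From now on, take limits along a fixed nonprincipal ultrafilter. The sets $A_n\times B_n$ shrink to a point $z$. For increasing $(i+1)$-tuples $\mathbf x_n$ from $A_n$, the limit $\lambda_i=\lim\lambda(\mathbf x_n)$ does not depend on the choice of tuples. Put

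$$L_i=\sum_\alpha\lambda_i(x^\alpha)\,\partial^\alpha/\alpha!,$$

and define $M_j$ from $B_n$ in the same way.

The $\lambda_i$ are orthonormal. If $|\alpha|>i$, the Kergin interpolant of $x^\alpha$ at the points $x_l-x_0$ tends to zero, so $\lambda_i(x^\alpha)=0$. This proves (b).

Let $\xi$ be a coordinate function. On polynomials of degree at most $k$, the functional $g\mapsto\lambda(\mathbf x_n)(\xi g)$ is a combination of the $\lambda$'s of the initial segments of $\mathbf x_n$. By (b), their limits remain independent on this space. Hence $g\mapsto L_i(\xi g)(0)$ is a combination of $L_0g(0),\dots,L_ig(0)$, which gives (c).

For (a), take increasing tuples $\mathbf x_n,\mathbf t_n$ of lengths $i+1,j+1$, and apply (1) to $f_n$ in $x$ and then in $t$. Only derivatives of order at most $i+j\le k$ occur. The resulting polynomials agree with $f_n$ on the grid $\mathbf x_n\times\mathbf t_n$, and they converge to the Taylor polynomial of $f$ at $z$ of bidegree $(i,j)$. Therefore

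$$\sum_{l,h}c_l(\mathbf x_n)\,c_h(\mathbf t_n)\,f_n(x_{n,l},t_{n,h})\longrightarrow L_iM_jf(z).$$

The signs of the coefficients do not depend on the tuples. So by (∗) we can choose the tuples to make every term nonnegative, or to make every term nonpositive. The limit is thus zero.

For (d), we select tuples whose distances have unrelated orders of magnitude. A set in $\mathbb R^m$ can be divided into a bounded number of parts, each of at most a quarter of its diameter. Hence there are sets $A_n=E_1\supset\dots\supset E_{H_n}$, each with at least two points, such that $\operatorname{diam}E_{h+1}\le\frac14\operatorname{diam}E_h$ and $H_n\to\infty$. Choose $y\in E_{H_n}$ and $y_h\in E_h$ with $|y_h-y|\ge\frac12\operatorname{diam}E_h$. Then $|y_{h+1}-y|\le\frac12|y_h-y|$.

Give the ultrapower of $\mathbb R$ the valuation whose ring consists of the bounded elements. Its residue map is the limit. For $\tau\in(0,1)$, the numbers $|y_{\lceil\tau H_n\rceil}-y|^2$ define an element of the ultrapower, and different $\tau$ give elements with different valuations. Among these uncountably many valuations, choose $i$ that are linearly independent over $\mathbb Q$. Let $\mathbf x_n$ consist of $y$ and the corresponding $i$ points, arranged in increasing order.

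Let $F$ be the subfield of the ultrapower generated by the coordinates of the differences of these points and by the entries of their Gram–Schmidt vectors. The entries are algebraic over the differences, so $\operatorname{trdeg}F\le im$. The value group of $F$ has rational rank at least $i$. By (2), its residue field has transcendence degree at most $im-i=ip$. This residue field contains the coefficients of $L_0,\dots,L_i$. □

As a first application we obtain a criterion resembling the finite type condition of D'Angelo (1982). A *formal arc* is a nonzero tuple of complex formal power series in one variable without constant terms.

**COROLLARY 2.** *Let $f\in C^\infty(K)$, and let $\hat f_z$ be its Taylor series at $z$. If $\hat f_z(\varphi(u),\psi(v))\ne0$ for all $z\in K$ and all formal arcs $\varphi,\psi$, then $V(f)<\infty$.*

**PROOF.** Suppose that $V(f)=\infty$. Conditions (a)–(c) pass to limits, so a diagonal argument gives a point $z$ and infinite sequences $L_i,M_j$ satisfying them for all $i,j$. The series in $\mathbb C[[x]]$ killed at the origin by every $L_i$ form an ideal $\mathfrak a$ of infinite codimension. Thus $\mathbb C[[x]]/\mathfrak a$ has a quotient that is a one-dimensional domain. Its normalization is $\mathbb C[[u]]$, and this provides an arc $\varphi$ on which $\mathfrak a$ vanishes.

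Each coefficient of $g(\varphi(u))$ is a functional of $g$ that has finite order and kills $\mathfrak a$. By linear duality it is a finite combination of the functionals $L_ig(0)$. Construct $\psi$ from the $M_j$ in the same way. By (a), every coefficient of $\hat f_z(\varphi(u),\psi(v))$ is zero. □

## 3. Generic families of positivity sets

The following theorem identifies the number of derivatives that a generic family needs.

**THEOREM 3.** (i) *If $k\ge k^*$, the functions having a neighborhood on which $V$ is bounded form an open dense subset of $C^k(K)$.*

(ii) *If $0\le k<k^*$, there is a nonempty open set $U\subset C^k(K)$ such that $V(f)=\infty$ for a residual set of $f\in U$.*

Let $j^kf(z)\in J_k$ be the vector of derivatives of $f$ at $z$ of order at most $k$. For $\omega\in J_k$ put

$$\operatorname{def}\omega=\dim J_k-\operatorname{trdeg}\mathbb Q(\omega).$$

Then $\omega$ lies in a real algebraic set that is defined over $\mathbb Q$ and has codimension at least $\operatorname{def}\omega$. There are only countably many such sets. Note that $k^*=p+q+r-1$, and put $a^*=q+r-1$ and $b^*=p+r-1$.

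**LEMMA 4.** *Let $z$ be given by Theorem 1 with $k=k^*$. Put $\omega=j^kf(z)$ and $\omega'=j^{k-1}f(z)$. Then*

$$\operatorname{def}\omega\ge D-s+r>D,\qquad\operatorname{def}\omega'\ge D-s.$$

**PROOF.** The equations (a) with $i\le a^*$, $j\le b^*$ and $i+j\le k$ are independent linear conditions on $\omega$. There are $(q+r)(p+r)-\binom r2$ of them. By (d), their coefficients have transcendence degree at most $a^*p+b^*q$. Hence

$$\operatorname{def}\omega\ge(q+r)(p+r)-\binom r2-a^*p-b^*q=\binom{r+1}2-pq+p+q=D-s+r.$$

For $\omega'$ use the equations with

$$i<a^*,\qquad j<b^*,\qquad i+j<k.\tag{3}$$

The count is the same with $r-1$ in place of $r$, and gives $\binom r2-pq+p+q=D-s$. □

**PROOF OF THEOREM 3(i).** Openness is clear. Let $f$ be a polynomial, and let $W\subset J_{k^*}$ be an algebraic set of codimension greater than $D$. For each $(z,\omega)$ there is exactly one polynomial $P$ of degree at most $k^*$ with $j^{k^*}(f+P)(z)=\omega$, and it depends smoothly on $(z,\omega)$. Since $\dim(K\times W)<\dim J_{k^*}$, the polynomials arising from $K\times W$ form a null set.

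Thus for almost every $P$ we have $\operatorname{def}j^{k^*}(f+P)(z)\le D$ at all $z\in K$. By Theorem 1 and Lemma 4, $V$ is bounded near $f+P$. Polynomials are dense in $C^k(K)$, so the assertion follows. □

For the converse we look for a product of two curves on which $f$ vanishes to order $k$. Suppose that $k=p+q+\ell-1$ with $\ell\ge1$. Write

$$x=(u,y_0,\dots,y_{p-1}),\qquad t=(v,w_0,\dots,w_{q-1}).$$

Let $\theta=(u_0,v_0,\gamma,\eta)$, where $u_0,v_0\in\mathbb R$ and $\gamma,\eta$ are tuples of $p$ and $q$ polynomials in one variable, of degree at most $k$. Put

$$S_\theta(u,v)=(u_0+u,\gamma(u);\,v_0+v,\eta(v)),\qquad z_\theta=S_\theta(0,0).$$

A *cell* is a pair $(a,b)$ of nonnegative integers with $a+b\le k$. It has column $a$, row $b$ and degree $a+b$, and we identify it with $u^av^b$. Let $\Phi_g(\theta)$ be the vector of Taylor coefficients of $g\circ S_\theta$ at the origin, indexed by the cells. For a set $\mathcal E$ of cells, $\Phi_g^{\mathcal E}$ is the corresponding subvector. By the chain rule,

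$$\Phi_g(\theta)=\Lambda(\theta)\,j^kg(z_\theta),\tag{4}$$

where $\Lambda$ is a matrix of polynomials. Let $\mathcal T$ be the triangle of cells with $a\ge q$ and $b\ge p$. It has $\binom{\ell+1}2$ elements.

**LEMMA 5.** *Let $\mathcal R\subset\mathcal T$ be such that $\mathcal T\setminus\mathcal R$ meets each row of $\mathcal T$ in an initial segment. Let $e$ be an integer with*

$$0\le e\le\max(p+q-1,0),\qquad|\mathcal T\setminus\mathcal R|+e\le pq.$$

*Then there is a polynomial $f_0$, vanishing where $y=0$ and $w=0$, such that the derivative $A$ of $\Phi_{f_0}^{\mathcal R^c}$ at $\theta=0$ is onto, and $\theta\mapsto z_\theta$ has rank at least $e+2$ on $\ker A$.*

**PROOF.** Consider the $pq$ pairs $(i,j)$ with $0\le i<p$ and $0\le j<q$. Reserve the first $e$ pairs of the list

$$(p-1,0),\dots,(1,0),(0,0),(0,1),\dots,(0,q-1).$$

(If $pq=0$, then $e=0$.) For each $i$ the unreserved values of $j$ form an interval. List the unreserved pairs lexicographically. List the cells of $\mathcal T\setminus\mathcal R$ row after row, from left to right, and match the $n$th cell with the $n$th pair.

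For fixed $i$ and $b$, all matches $(a,b)\leftrightarrow(i,j)$ have the same positive value of $a-j$. Let $G_i$ be the sum of the monomials $u^{a-j}v^b$, one for each row $b$ in which such a match occurs. Set

$$f_0=\sum_{i<p}y_i\,(v^i+G_i)+\sum_{j<q}w_ju^j.$$

Then

$$A\theta=\sum_i\gamma_i(u)(v^i+G_i)+\sum_j\eta_j(v)u^j,$$

with the terms in $\mathcal R$ and those of degree above $k$ deleted. The second sum produces all cells in the columns $a<q$.

Let $\theta_{ij}$ have $\gamma_i=u^j$, all other components of $(u_0,v_0,\gamma)$ equal to zero, and $\eta$ chosen to cancel these columns. Then $A\theta_{ij}$ is the part of $u^jG_i$ lying in $\mathcal T\setminus\mathcal R$.

Suppose that $(i,j)$ is matched with $(a,b)$. The term of $u^jG_i$ in row $b$ is $u^av^b$. A term in an earlier row lies to the right of the last cell of $\mathcal T\setminus\mathcal R$ in that row. A term in a later row lies to the left of column $q$. Hence $A\theta_{ij}=u^av^b$, and the range of $A$ contains $\mathcal T\setminus\mathcal R$. The remaining cells $(a,i)$, with $a\ge q$ and $i<p$, are now obtained from $\gamma_i=u^a$. So $A$ is onto.

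Each $G_i$ is divisible by $v$. Thus, in terms of coordinate vectors,

$$z_{\theta_{ij}}=1_{\{j=0\}}\mathbf e_{y_i}-1_{\{i=0\}}\mathbf e_{w_j}.$$

The nonzero vectors among these are linearly independent. Each reserved $\theta_{ij}$ can be moved into $\ker A$ by subtracting a combination of matched ones. This gives $e$ elements of $\ker A$ with independent base points. The directions $u_0$ and $v_0$ give two more. □

**PROOF OF THEOREM 3(ii).** If $k<p+q$, decrease $p$ and $q$ until their sum is $k$, and set the unused coordinates of $S_\theta$ equal to zero. Then $\ell=1$. Otherwise $\ell\le r-1$. In either case,

$$\binom{\ell+1}2\le pq+2.\tag{5}$$

We may therefore apply Lemma 5 with $e=0$ and $\mathcal R=\mathcal T\cap\{(q,k-q),(q+1,k-q-1)\}$. Put $f_1=f_0+u^{q+1}v^{k-q}$. Then $\Phi_{f_1}(0)=0$. The derivatives in $u_0$ and $v_0$ supply the cells of $\mathcal R$, so the full derivative of $\Phi_{f_1}$ at $0$ is onto.

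Restrict $\theta$ to a small ball in a subspace on which this derivative is invertible. By (4) and the stability of the Brouwer degree, $\Phi_f$ has a zero in this ball for every $f$ in some open $C^k$ neighborhood $U$ of $f_1$.

Let $O_n$ be the open set of functions that realize all $2^n$ strict sign patterns on some $n$ points of $I^m$. We claim that $O_n$ is dense in $U$. Take $f\in U$ and $\theta$ with $\Phi_f(\theta)=0$. Let $\chi$ be a smooth compactly supported function equal to 1 near the origin. Since $f\circ S_\theta$ has zero $k$-jet there,

$$F_\delta=\chi(\cdot/\delta)\,(f\circ S_\theta)\longrightarrow0\quad\text{in }C^k\text{ as }\delta\to0.$$

The function $f-F_\delta(u-u_0,v-v_0)$ vanishes on the product of an arc in $I^m$ and an arc in $I^d$. Choose an $n\times2^n$ grid in this product, and add a small polynomial with the required signs on the grid. This proves the claim. By Baire's theorem, $\bigcap_nO_n$ is residual in $U$. □

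**REMARK.** For $m=d=2$ and $k=3$ the construction gives $f_1=y(1+uv)+w+u^2v^2$. This polynomial defines a VC class, but a generic function in a small $C^3$ neighborhood of it does not.

## 4. Gaussian families of positivity sets

A centered stationary Gaussian field on $\mathbb R^D$ with continuous paths is of *Matérn type with smoothness* $\nu>0$ if its spectral density lies between two positive multiples of $(1+|\xi|^2)^{-\nu-D/2}$. We use the following standard facts; see Bogachev (1998) and van der Vaart and van Zanten (2011).

- The paths belong to the Hölder space $C^\mu(K)$ for every $\mu<\nu$, and every $C^\mu(K)$ ball about a polynomial has positive probability.
- For $k<\nu$, the jet $j^kf(z)$ has a bounded density that does not depend on $z$.
- The Cameron–Martin space $H$ is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, up to equivalence of norms. It embeds in $C^\nu$ when $\nu$ is not an integer.
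- For $\chi\in C_c^\infty$, the functions $\delta^\nu\chi((\cdot-z)/\delta)$, $0<\delta\le1$, are bounded in $H$.

The set $\{V=\infty\}$ is Borel in $C(K)$, because shattering some $n$ points is an $F_\sigma$ condition.

**THEOREM 6.** *Let $f$ be the restriction to $K$ of a field of Matérn type with smoothness $\nu$.*

(i) *If $\nu>\nu^*$, then $V(f)<\infty$ almost surely.*

(ii) *If $\nu<\nu^*$ and $\nu$ is not an integer, then $V(f)=\infty$ with positive probability.*

The probability in (ii) is less than one, since $f$ may be positive throughout $K$. The special value of $\nu^*$ when $s=1$ comes from the following degeneracy.

**LEMMA 7.** *In Lemma 4, suppose that $s=1$ and $\operatorname{def}\omega'=D-1$. Then there is a polynomial map $\Psi\colon J_{k-1}\to\mathbb R^{D-1}$ with rational coefficients that vanishes at $\omega'$ and is a submersion there, while $\Psi\circ j^{k-1}f$ has rank at most $D-2$ at $z$.*

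**PROOF.** Suppose first that $L_{a^*}$ has order less than $a^*$. Then the $p+1$ equations $L_{a^*}M_jf(z)=0$, $j\le p$, involve only $\omega'$. Adjoin them to the equations indexed by (3). Since $p<b^*$, the bound on the transcendence degree of the coefficients rises by only $p$. This gives $\operatorname{def}\omega'\ge D$, a contradiction. So $L_{a^*}$ has order $a^*$, and likewise $M_{b^*}$ has order $b^*$.

The local algebra $\mathbb R[x]/\mathfrak a_{a^*}$ thus has dimension $a^*+1$, and the $a^*$th power of its maximal ideal is nonzero. It is therefore isomorphic to $\mathbb R[u]/(u^{a^*+1})$, with $u$ the image of one of the coordinates, and its ideals are generated by powers of $u$. Hence there is a polynomial curve $\varphi$, with $\varphi(0)=0$ and one coordinate equal to $u$, having this property: for $i\le a^*$, the first $i+1$ Taylor coefficients of $g\circ\varphi$ span the same functionals as $L_0g(0),\dots,L_ig(0)$. Choose $\psi$ similarly for the $M_j$.

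Let $P$ be the Taylor polynomial of degree $k$ of $f$ at $z$, and write $P(z+(\varphi(u),\psi(v)))=\sum c_{ij}u^iv^j$. By (a),

$$c_{ij}=0\qquad(i\le a^*,\ j\le b^*,\ i+j\le k).\tag{6}$$

Let $Z\subset J_{k-1}$ consist of the jets for which the coefficients indexed by (3) vanish along some pair of curves normalized like $\varphi$ and $\psi$. These equations involve $(a^*-1)p+(b^*-1)q$ coefficients of the curves. They can be solved for the derivatives $\partial_u^i\partial_v^j$ in the two distinguished coordinates. By the count in Lemma 4, $Z$ is the image of a polynomial map over $\mathbb Q$ in $\dim J_{k-1}-(D-1)$ variables.

The point $\omega'\in Z$ has exactly this transcendence degree. So every rational polynomial vanishing at $\omega'$ vanishes on $Z$. Choose a transcendence basis among the coordinates of $\omega'$, and let $\Psi$ consist of the minimal polynomials of the other $D-1$ coordinates, with denominators cleared. Then $\Psi$ vanishes on $Z$ and is a submersion at $\omega'$.

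Now move the base point to $z_\tau=z+(\varphi(\tau),0)$, and replace $\varphi$ by $\varphi(\tau+\cdot)-\varphi(\tau)$. The coefficients indexed by (3) become $c_{ij}+(i+1)c_{i+1,j}\tau+O(\tau^2)$, which is $O(\tau^2)$ by (6). Thus $j^{k-1}P(z_\tau)$ is within $O(\tau^2)$ of $Z$. It follows that the derivative of $\Psi\circ j^{k-1}f$ at $z$ kills $(\varphi'(0),0)$. By symmetry it also kills $(0,\psi'(0))$. □

**PROOF OF THEOREM 6(i).** We use the following estimate [Wongkew (1993)]. If $W\subset\mathbb R^n$ is an algebraic set of codimension at least $c$, then its $\delta$-neighborhood meets any ball of radius $\rho\ge\delta$ in volume at most $C_W\delta^c\rho^{n-c}$. In particular, a bounded part of $W$ is covered by $O(\varepsilon^{c-n})$ balls of radius $\varepsilon$.

Let $k=k^*$. Choose $\beta<1$ with $\nu^*<k+\beta<\nu$, and put $\varepsilon=\delta^\beta$. Fix a bound for $\|f\|_{C^{k+\beta}}$, and fix algebraic sets $W\subset J_k$ and $W'\subset J_{k-1}$, defined over $\mathbb Q$, of codimensions at least $c$ and $c'$. Only countably many such choices need be considered.

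Suppose that $j^kf(z)\in W$ and $j^{k-1}f(z)\in W'$, and let $z_0$ be the point nearest to $z$ in a grid of mesh $\delta$. Then $j^kf(z_0)$ lies in one of $O(\varepsilon^{c-\dim J_k})$ fixed balls of radius $C\varepsilon$. Also $j^{k-1}f(z_0)$ is within $C\delta$ of $W'$, which confines the jet to a fraction $O((\delta/\varepsilon)^{c'})$ of that ball. Summing over the grid, the probability that such a $z$ exists is at most

$$C\,\delta^{-D}\varepsilon^c(\delta/\varepsilon)^{c'}.\tag{7}$$

If $V(f)=\infty$, Lemma 4 provides such a point with $c=D-s+r$ and $c'=D-s$. Then (7) equals $C\delta^{r\beta-s}$. When $s\ne1$ this tends to zero with $\delta$, and we are done.

Let $s=1$. If $\operatorname{def}\omega'\ge D$, we may take $c'=D$, and (7) equals $C\varepsilon^{r-1}\to0$. Otherwise Lemma 7 applies. By countability again, we may fix $\Psi$ and confine $\omega'$ to a compact set on which $\Psi$ is a submersion.

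The derivative of $\Psi\circ j^{k-1}f$ at $z$ is a polynomial function $Q(\omega)$ of $\omega=j^kf(z)$. We need only cover the part of $W$ where $\operatorname{rank}Q\le D-2$, and we take the centers of the balls in that part. If $\omega$ is in the ball with center $\omega_1$, then

$$\Psi(j^{k-1}f(z_0))=Q(\omega_1)(z_0-z)+O(\delta\varepsilon).$$

The right side lies in a fixed subset of $\mathbb R^{D-1}$ of volume $O(\delta^{D-1}\varepsilon)$. Since $\Psi$ is a submersion, the admissible fraction of the ball is now $O((\delta/\varepsilon)^{D-1}\varepsilon)$. So (7) improves to $C\delta^{(r+1)\beta-1}$, which tends to zero. □

**PROOF OF THEOREM 6(ii).** The plan is as follows. For each $\theta$ we subtract from $f$ a polynomial that removes its $k$-jet along $S_\theta$, and we show that the remainder has infinite index. We then show that, as $\theta$ varies, the subtracted polynomials fill a set of positive measure. The second step uses the occupation density method surveyed by Geman and Horowitz (1980).

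*Choice of parameters.* Write $\nu=k+\alpha$ with $0<\alpha<1$, so that $k\le k^*$. Use the notation of Lemma 5, decreasing $p$ and $q$ as before if $k<p+q$. Let $\mathcal R$ consist of the $\ell$ cells of $\mathcal T$ of degree $k$, and proceed according to the case.

- If $k<k^*$, take $e=\max(\ell-2,0)$.
- If $k=k^*$ and $s\ge2$, take $e=s-2$.
- If $k=k^*$ and $s=1$, take $e=0$, and add to $\mathcal R$ one cell of $\mathcal T$ of degree $k-1$.

The case $k=k^*$, $s=0$ cannot occur. In each case $|\mathcal T\setminus\mathcal R|+e\le pq$, by (5) or by the definition of $s$. If $e>0$, then $\binom\ell2\le pq$, so $e\le\ell-2\le p+q-1$. Thus Lemma 5 provides $f_0$ and $A$. Moreover,

$$\kappa:=e+2-\sum_{(a,b)\in\mathcal R}(\nu-a-b)>0.\tag{8}$$

Indeed, in the three cases $\kappa$ is at least $\ell(1-\alpha)$, equal to $s-r\alpha$, and equal to $1-(r+1)\alpha$.

Let $\mathcal S$ be the set of cells of degree $k$ outside $\mathcal R$. Let $\mathcal L$ be the set of cells outside $\mathcal R\cup\mathcal S$; these all have degree less than $k$. Let $N$ be the total number of cells. Fix $\beta\in(0,\alpha)$ with $(\alpha-\beta)|\mathcal S|<\kappa$.

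By Lemma 5 there are a linear map $\pi\colon\mathbb R^D\to\mathbb R^{e+2}$ and a subspace of parameters on which

$$(\theta_1,\theta_2,\theta_3)=\big((A\theta)^{\mathcal L},(A\theta)^{\mathcal S},\pi z_\theta\big)$$

is a system of linear coordinates. Let $B$ be a cube about $0$ in these coordinates, and let $U_\rho$ be the $C^{k+\beta}(K)$ ball of radius $\rho$ about $f_0$. If $B$ and $\rho$ are small, then for all $g\in U_\rho$ and $\theta,\theta'\in B$,

$$|\theta-\theta'|\le C\big(|\Phi_g(\theta)-\Phi_g(\theta')|+|z_\theta-z_{\theta'}|^\beta\big),\tag{9}$$

and, for fixed $\theta_2$ and $\theta_3$,

$$\operatorname{vol}\{\theta_1\mid\theta\in B,\ |\Phi_g^{\mathcal L}(\theta)|\le\varepsilon\}\le C\varepsilon^{|\mathcal L|}.\tag{10}$$

For $g=f_0$, (9) follows from the inverse function theorem. By (4), passing to $g$ introduces an error of at most $C\rho(|\theta-\theta'|+|z_\theta-z_{\theta'}|^\beta)$, which can be absorbed. Inequality (10) holds because $\Phi_g^{\mathcal L}$ is $C^1$ and its derivative in $\theta_1$ is close to the identity.

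Let $\mathcal P$ be the $N$-dimensional space of polynomials of degree at most $k$ in the two coordinates $u,v$ of $K$. Define

$$Y_f(\theta)=\sum_{a+b\le k}\Phi_f(\theta)_{ab}(u-u_0)^a(v-v_0)^b\in\mathcal P,\qquad f^\theta=f-Y_f(\theta).$$

Then $\Phi_{f^\theta}(\theta)=0$, and $|\Phi_{f^\theta}(\theta')|$ is comparable to $|Y_f(\theta')-Y_f(\theta)|$. Since $Y_{f_0}(0)=0$, we can shrink $B$ and choose $\rho'>0$ so that $f\in U_{\rho'}$ implies $f^\theta\in U_{\rho/2}$ for all $\theta\in B$.

*For fixed $\theta\in B$, $V(f^\theta)=\infty$ almost surely.* Take an $n\times2^n$ grid $\Gamma\subset(0,1)^2$, and consider the centered Gaussian vectors

$$X_\delta=\big(\delta^{-\nu}f^\theta(S_\theta(\delta\zeta))\big)_{\zeta\in\Gamma}.$$

Their coordinates, viewed as linear functionals on $H$, are uniformly bounded, by Taylor's theorem and the embedding $H\subset C^\nu$. The points $S_\theta(\delta\zeta)$ and $z_\theta$ are separated by a constant multiple of $\delta$. So bumps of height $\delta^\nu$ at the points $S_\theta(\delta\zeta)$ give a dual system that is bounded in $H$. The covariance matrix of $X_\delta$ therefore lies between two positive multiples of the identity. Hence $X_\delta$ falls in any prescribed open orthant with probability at least some $c>0$ independent of $\delta$.

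On smooth functions these functionals are $O(\delta^{k+1-\nu})$, so they tend weakly to zero. Thus $\operatorname{Cov}(X_\delta,X_{\delta'})\to0$ as $\delta\to0$ with $\delta'$ fixed. For any $j$ we can then choose $\delta_1,\dots,\delta_j$ so that the joint law of the $X_{\delta_i}$ is arbitrarily close in total variation to the product of its marginals. The probability that the orthant is never visited is consequently at most $(1-c)^j$ for every $j$, and so it is zero. Choosing the orthant that shatters $n$ points, for each $n$, proves the claim.

*The main estimate.* Fix $\theta\in B$ and put $g=f^\theta$. We show that for $0<\varepsilon\le1$, uniformly in $\theta$,

$$\int_B\mathbf P\big(g\in U_{\rho/2},\ |\Phi_g(\theta')|\le\varepsilon\big)\,d\theta'\le C\varepsilon^N.\tag{11}$$

Write $h=|z_\theta-z_{\theta'}|$, so that $|\theta_3'-\theta_3|\le Ch$. By (9), the integrand vanishes unless $|\theta'-\theta|\le C(\varepsilon+h^\beta)$. The region $h^\beta\le\varepsilon$ thus contributes at most $C\varepsilon^{N-|\mathcal R|+(e+2)/\beta}$. This is $O(\varepsilon^N)$, since (8) gives $e+2>\beta|\mathcal R|$.

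Suppose that $h^\beta>\varepsilon$. Let $\chi$ be smooth, supported in the open unit ball and equal to 1 near the origin. Put

$$\chi_c=\chi\Big(\frac{\cdot-z_{\theta'}}h\Big)\sum_{(a,b)\in\mathcal R\cup\mathcal S}c_{ab}\,h^{\nu-a-b}(u-u_0')^a(v-v_0')^b.$$

Let $c=(c_{ab})$ range over a fixed symmetric cube, so small that $\|\chi_c\|_H\le1$ and $\|\chi_c\|_{C^{k+\beta}}<\rho/2$. The Cameron–Martin formula and the inequality $\cosh\ge1$ give, for every Borel set $E$,

$$\mathbf P(f\in E)\le\mathbf P(f+\chi_c\in E)+\mathbf P(f-\chi_c\in E).$$

Since $\chi_c$ vanishes near $z_\theta$, we have $(f+\chi_c)^\theta=g+\chi_c$. Adding $\chi_c$ leaves $\Phi_g^{\mathcal L}(\theta')$ unchanged, and shifts each other coordinate of $\Phi_g(\theta')$ by $c_{ab}h^{\nu-a-b}$. Apply the last inequality to the event in (11) and average over $c$, integrating in $c$ first. The integrand of (11) is then at most

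$$C\prod_{(a,b)\in\mathcal R\cup\mathcal S}\frac{\varepsilon}{h^{\nu-a-b}}\;\cdot\;\mathbf P\big(g\in U_\rho,\ |\Phi_g^{\mathcal L}(\theta')|\le\varepsilon\big).$$

On the region where $h$ is of order $2^{-n}$, the variables $(\theta_2',\theta_3')$ range over a set of volume $O(2^{-n(\beta|\mathcal S|+e+2)})$. By (10) and Fubini's theorem, this region contributes at most

$$C\varepsilon^N\,2^{-n(\kappa-(\alpha-\beta)|\mathcal S|)}.$$

Summing over $n$ proves (11).

*Conclusion.* Let $\mu_f$ be the image under $Y_f$ of Lebesgue measure on $B$. By (11) and Fatou's lemma, almost surely on the event $\{f\in U_{\rho'}\}$,

$$\liminf_{\varepsilon\to0}\varepsilon^{-N}\mu_f\{P'\mid|P'-P|\le\varepsilon\}<\infty\qquad\text{for }\mu_f\text{-almost every }P.$$

This condition implies that $\mu_f$ is absolutely continuous [Mattila (1995), Theorem 2.12].

On the other hand, $V(f^\theta)=\infty$ almost surely for each $\theta$. By Fubini's theorem, $\mu_f$ is almost surely carried by $\{P\in\mathcal P\mid V(f-P)=\infty\}$. Since $\mathbf P(f\in U_{\rho'})>0$, this set has positive Lebesgue measure with positive probability. Hence $\mathbf P(V(f-P)=\infty)>0$ for some fixed $P\in\mathcal P$. Finally, $P$ agrees on $K$ with an element of $H$, so $f-P$ and $f$ have equivalent laws. This completes the proof. □

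Theorem 6 leaves open the value $\nu=\nu^*$ and the integers $\nu<\nu^*$. Also, because Theorem 1 rests on compactness, it gives no numerical bound for the index. The tail of the distribution of $V(f)$ for $\nu>\nu^*$ remains to be determined.
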